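# Distributed Personalized Optimization without Persistent Excitation: The Optimal Trade-off between Regret and Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents must minimize, over $\mathbb R^n$, a sum of known time-varying costs and unknown quadratic user costs, which are observed only through noisy values. Notarnicola, Simonetto, Farina and Notarstefano bounded the dynamic regret of this problem with a learning term that is $O(T)$ in general and $O(\sqrt T)$ under persistent excitation. We give a distributed algorithm that needs no excitation and keeps the consensus error below a prescribed level $c$ in every round. Its learning term is $O(\log T)$ for each fixed $c>0$, and $O(\sigma n^{3/2}\sqrt{NT})$ under exact consensus, where $\sigma^2$ bounds the noise variance. Both rates follow from one formula in the singular values of the optimal trajectory. For bounded condition number, we prove a matching lower bound for every spectrum, up to a constant factor and an additive term independent of $T$.

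## 1 Introduction

When a network makes decisions that affect people, its objective combines engineering criteria with individual preferences. The preferences must be inferred from the users' reactions to the decisions actually taken. Each decision therefore determines both the current cost and what is learned.

We study the formulation of Notarnicola, Simonetto, Farina and Notarstefano [1],

$$
\min_{x\in\mathbb R^n}\ f(x;t):=\sum_{i=1}^N\big(V_i(x;t)+U_i(x)\big),\qquad t=1,2,\dots \tag{1}
$$

In round $t$, agent $i$ chooses $x_{i,t}$. It then has access to $V_i(\cdot;t)$, receives the feedback $y_{i,t}=U_i(x_{i,t})+\epsilon_{i,t}$, and communicates with its neighbors. Let $x_\star(t)$ be the minimizer of (1), and let $\bar x_t=\frac1N\sum_i x_{i,t}$. As in [1], performance is measured by the *dynamic regret* and the *consensus metric*

$$
R_T=\sum_{t=1}^T\big(f(\bar x_t;t)-f(x_\star(t);t)\big),\qquad C_t=\sum_{i=1}^N\|x_{i,t}-\bar x_t\|^2 .
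$$

Replacing $\bar x_t$ by $x_{j,t}$ gives the regret $R_{j,T}$ of agent $j$.

The main theorem of [1] concerns gradient tracking combined with recursive least squares (RLS). If $f/N$ is $L$-smooth, it gives, with high probability,

$$
R_T\le O(1)+O(c_U)+O\!\left(T\,\frac{NL\,(Nc_\nabla^2+c_x^2)}{(1-\rho)^2}\right), \tag{2}
$$

together with an asymptotic bound on $C_t$. Here $\rho<1$ is a contraction rate. The constants $c_x$ and $c_\nabla$ are assumed bounds on the drift of the estimated minimizer and of the estimated local gradients. The learning term $c_U$ is $O(\sqrt T)$ if the regressors generated by the algorithm are stationary, ergodic and persistently exciting. Otherwise it can be linear (Section 4).

This paper makes two contributions.

First, we give an algorithm that keeps $C_t\le c$ in every round and makes no assumption on its own iterates. If $f/N$ is $m$-strongly convex and $L/m$ is bounded, its learning term is at most of order

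$$
\Gamma_T(c)=\frac{\sigma^2n^3N}{mc}\log\left(1+mc\sqrt{\frac{T}{\sigma^2n^3N}}\right),\qquad \Gamma_T(0)=\sigma n^{3/2}\sqrt{NT}. \tag{3}
$$

The bound improves automatically when the minimizer moves in few directions. The tracking term involves only the squared path length of the true minimizer, and $c_\nabla$ disappears.

Second, we show that both (3) and its refinement are optimal among algorithms with the same decision range, including centralized ones.

**Literature survey.** Personalized optimization with one decision maker was studied in [2] under a Gaussian process prior. The learning term there is $\tilde O(\sqrt{nT\gamma_T})$, where $\gamma_T$ is an information gain. For $n^2$ parameters this suggests the order $n^{3/2}\sqrt T$, but the guarantee is Bayesian, carries logarithms, and comes without a lower bound. Networked variants appear in [3, 4]. The recent work [5] learns time-varying parameters over a network, using gradient measurements and an excitation assumption.

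For one static, strongly convex quadratic, Shamir [6] proved a regret lower bound of order $n\sqrt T$. Treating the quadratic as a linear bandit gives $\tilde O(n^2\sqrt T)$ for one agent with sub-Gaussian noise [7]. Related dimension effects occur in linear quadratic control [8] and in contextual pricing with a scalar action [9, 10]. To our knowledge, no earlier work determines the minimax learning term of (1), or its dependence on the consensus level and on the trajectory.

Several of our tools are borrowed. The estimator draws on the least squares potential of [11] and the matrix square root of AdaGrad [12]. Squared path length bounds go back to [13]. The lower bound uses the van Trees inequality [14] to weigh information against regret, as in [15]. The new ingredients are a probing rule based on a spectral splitting and a Lyapunov equation, and a multiscale family of instances that matches it.

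**Notation.** We write $e_a$ for a coordinate vector, $[x]_a$ for a component, and $\operatorname{col}$ for stacking. A matrix $M$ with $n+1$ rows has singular values $\mathrm{sv}_0(M)\ge\dots\ge\mathrm{sv}_n(M)$, padded with zeros. The Frobenius norm is $\|\cdot\|_F$. The relation $\lesssim$ hides only absolute constants.

## 2 Problem Assumptions

**Assumption 2.1.** The costs are fixed in advance and satisfy the following, for known $m,L,D>0$.

(i) For every $t$, the function $f(\cdot;t)/N$ is $m$-strongly convex with $L$-Lipschitz gradient, and each $V_i(\cdot;t)$ is differentiable.

(ii) $U_i(x)=\frac12x^\top P_ix+q_i^\top x+r_i$, with unknown coefficients and $P_i$ symmetric.

(iii) $\|x_\star(t)\|\le D$ for all $t$. □

The individual costs need not be convex. Condition (iii) is a uniform, quantitative version of the finiteness condition in [1].

**Assumption 2.2.** Conditionally on the past and on the decisions of round $t$, the noises $\epsilon_{1,t},\dots,\epsilon_{N,t}$ have mean zero, are uncorrelated, and have variance at most $\sigma^2$, for a known $\sigma>0$. □

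If the users' noises are correlated, our upper bounds hold with $N\sigma^2$ in place of $\sigma^2$.

**Assumption 2.3.** The $N\ge2$ agents communicate over a known, fixed, strongly connected digraph, with one exchange per round. They share a source of random numbers. □

On such a graph the agents can compute an exact average in a finite number $\Delta$ of rounds. Summing along a spanning in-tree and broadcasting along an out-tree gives $\Delta\le2\,\mathrm{diam}\le 2N$. With the doubly stochastic weights of [1], finite-time consensus [16] gives a leaderless alternative with $\Delta\le N-1$. The costs keep changing during these rounds, and regret is charged for them. The algorithm of [1] uses neither this preprocessing nor shared randomness.

Fix a consensus level $c\in[0,ND^2]$, and set

$$
\kappa=\frac Lm,\qquad \nu=\sigma n\sqrt N,\qquad \gamma=\frac{mc}{\nu},\qquad \eta=\frac{\nu}{mND^2},\qquad \lambda=2\eta+\frac{64n^2}{\eta}.
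$$

Let $\phi(x)=\operatorname{col}(1,x/D)$ and $\Theta_i=[\,q_i\ \ DP_i\,]$, so that $\nabla U_i(x)=\Theta_i\phi(x)$. Write $\Theta=\frac1N\sum_i\Theta_i$. The optimal trajectory enters our bounds through

$$
\Phi_T=[\phi(x_\star(1)),\dots,\phi(x_\star(T))],\qquad S_T=\sum_{t=2}^T\|x_\star(t)-x_\star(t-1)\|^2 .
$$

Finally, define

$$
\psi(s)=\frac{\log(1+\gamma s)}{\gamma},\qquad \Psi(M)=\sum_{j=0}^n\psi(\mathrm{sv}_j(M)).
$$

For $c=0$ we put $\psi(s)=s$ and $1/\gamma=\infty$, so that $\Psi$ is the nuclear norm. The function $\psi$ is increasing, concave and 1-Lipschitz. By Jensen's inequality,

$$
\|M\|_F^2\le2T\quad\Longrightarrow\quad \nu\Psi(M)\le\nu(n+1)\,\psi\big(\sqrt{2T/(n+1)}\big)\lesssim\Gamma_T(c). \tag{4}
$$

## 3 Personalized Probing Distributed Algorithm

### 3.1 Distributed Algorithm Description

Rounds are grouped into *slots* of six rounds. Slots are grouped into *epochs* of $2\ell$ slots, where $\ell=\lceil\Delta/6\rceil$. Thus epoch $r$ has $\tau=12\ell\le12\Delta$ rounds and starts at $t_r=(r-1)\tau+1$. During that epoch, all agents hold the same base point $b_r$.

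The agents perform two kinds of experiments.

1. In a *split probe*, they move away from $b_r$ by displacements that sum to zero. This creates disagreement but leaves $\bar x_t$ unchanged.
2. In a *joint probe*, they all move to the same points. This costs regret but preserves consensus.

Fix weights $\omega_i$ with $\sum_i\omega_i=0$ and $\frac12\le|\omega_i|\le1$. For example, use pairs $(1,-1)$, together with one triple $(1,-\frac12,-\frac12)$ if $N$ is odd.

Given the coordinate $a$ of the current slot, let $\mathsf d_i(x,h)$ denote the following measurement. Agent $i$ plays $x+he_a$ and $x-he_a$ in consecutive rounds, subtracts the second feedback from the first, and divides by $2h$.

---

**Algorithm 1: Personalized Probing**

**Initialization:** $b_1=0$, $G_0=\lambda^2I_{n+1}$, $\hat\Theta_{i,0}=0$.

**Evolution:** in epoch $r$, perform the first three steps in every slot $k$, and the last step once.

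*Design.* Set $\phi_k=\phi(b_r)$, $G_k=G_{k-1}+\phi_k\phi_k^\top$ and $A_k=G_k^{1/2}$. Let $v_k$ be the orthogonal projection of $\phi_k$ onto the eigenspaces of $A_k$ with eigenvalue greater than $1/\gamma$. Put $w_k=\phi_k-v_k$ and solve

$$
A_kY_k+Y_kA_k=2w_kw_k^\top . \tag{5}
$$

Using fresh shared randomness, draw $a$ uniformly from $\{1,\dots,n\}$. Independently, draw $u_k$ from an orthonormal eigenbasis of $Y_k$, each vector having probability $\eta$ times its eigenvalue. With the remaining probability, set $u_k=0$.

*Measuring/Feedback.* In the first two rounds, measure $\zeta_{i,k}=\mathsf d_i(b_r,\omega_i\sqrt{c/N})$. If $c=0$, play $b_r$ instead and set $\zeta_{i,k}=0$.

If $u_k=\operatorname{col}(u^0,u')\ne0$, use the other four rounds to measure

$$
\zeta'_{i,k}=\tfrac{u^0+1}{2}\,\mathsf d_i(Du',D)+\tfrac{u^0-1}{2}\,\mathsf d_i(-Du',D).
$$

Otherwise play $b_r$ and set $\zeta'_{i,k}=0$.

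*Learning.*

$$
\hat\Theta_{i,k}=\hat\Theta_{i,k-1}+ne_a\Big[(\zeta_{i,k}-e_a^\top\hat\Theta_{i,k-1}\phi_k)\,v_k^\top A_k^{-2}+\tfrac1\eta(\zeta'_{i,k}-e_a^\top\hat\Theta_{i,k-1}u_k)\,u_k^\top A_k^{-1}\Big]. \tag{6}
$$

*Tracking.* Let $\mathcal K_r$ be the set of the first $\ell$ slots of the epoch. After these slots, compute

$$
g_{i,r}=\nabla V_i(b_r;t_r)+\frac1\ell\sum_{k\in\mathcal K_r}\hat\Theta_{i,k-1}\phi_k .
$$

Average these vectors during the remaining $6\ell\ge\Delta$ rounds. With $\Pi$ the projection onto $\{\|x\|\le D\}$, set

$$
b_{r+1}=\Pi\Big(b_r-\frac1{NL}\sum_i g_{i,r}\Big).
$$

---

The design step is well defined. The solution of (5) is $Y_k=2\int_0^\infty e^{-sA_k}w_kw_k^\top e^{-sA_k}\,ds\succeq0$. Multiplying (5) by $A_k^{-1}$ or $A_k^{-3}$ and taking traces gives

$$
\operatorname{tr}Y_k=w_k^\top A_k^{-1}w_k,\qquad \operatorname{tr}(A_k^{-2}Y_k)=w_k^\top A_k^{-3}w_k . \tag{7}
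$$

Since $\|\phi_k\|^2\le2$, we have $\eta\operatorname{tr}Y_k\le2\eta/\lambda\le1$. The agents use the same rule to choose eigenbases, so they all obtain the same design.

### 3.2 Parameter Estimation via Spectral Probing

Split probes handle $v_k$, the component of the regressor in frequently visited directions. Joint probes handle the remainder $w_k$. The estimates need to be accurate only where they are used, so we do not require them to converge to $\Theta_i$. Accordingly, define

$$
E_k=\frac1N\sum_i(\hat\Theta_{i,k}-\Theta_i),\qquad \mathcal E_K=\sum_{k=1}^K\|E_{k-1}\phi_k\|^2,\qquad \hat\Phi_K=[\phi_1,\dots,\phi_K].
$$

Let $J_K$ be the number of joint probes in the first $K$ slots.

**Lemma 3.1.** *Under Assumptions 2.1–2.3, for every $K$,*

$$
\mathbb E\,\mathcal E_K\le10\lambda^2\|\Theta\|_F^2+160\,m^2\eta D^2\,\mathbb E\Psi(\hat\Phi_K),\qquad \mathbb EJ_K\le4\eta\,\mathbb E\Psi(\hat\Phi_K).
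$$

The proof is in Appendix A.5.

### 3.3 Dynamic Tracking

Let $b(t)$ be the base point in round $t$, and let $Q_T=\sum_{t\le T}\|b(t)-x_\star(t)\|^2$.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.3, on every sample path and with $K=\lceil T/6\rceil$,*

$$
Q_T\le3\kappa\tau D^2+36\,m^{-2}\mathcal E_K+12\kappa^2\tau^2S_T .
$$

The proof is in Appendix A.2. It treats the estimates as inexact gradients of the true cost, so the estimated models never have to be convex.

### 3.4 Regret Analysis of Algorithm 1

The following is our main result, proved in Appendix A.3. Its additive constant

$$
B=NL\big(\kappa\Delta D^2+n\eta^2D^2+\lambda^2\|\Theta\|_F^2/m^2\big)
$$

depends on neither $T$ nor $c$.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold, and let $c\in[0,ND^2]$. Algorithm 1 has the following properties.*

*(i) On every sample path, $C_t\le c$ and $\|x_{i,t}\|\le2D$ for all $i$ and $t$.*

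*(ii) For every $T$,*

$$
\mathbb ER_T\lesssim B+\kappa\nu\,\Psi(\Phi_T)+NL\kappa^2\Delta^2S_T. \tag{8}
$$

*(iii) For every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_T\lesssim\frac{B+\kappa\Gamma_T(c)}{\delta}+NL\kappa^2\Delta^2S_T .
$$

*Moreover, almost surely, $\limsup_T R_T/T\lesssim NL\kappa^2\Delta^2\limsup_T S_T/T$.*

The algorithm does not know $T$, $S_T$ or $\Phi_T$. Suppose the minimizers lie in an affine subspace of dimension $p$. Then $\Phi_T$ has rank at most $p+1$, and $\nu\Psi(\Phi_T)$ is at most of the following orders, the last column being for large $T$.

| Trajectory | $c=0$ | Fixed $c>0$ |
|---|---|---|
| Constant | $\sigma n\sqrt{NT}$ | $\frac{\sigma^2n^2N}{mc}\log T$ |
| Dimension $p$ | $\sigma n\sqrt{(p+1)NT}$ | $\frac{\sigma^2n^2(p+1)N}{mc}\log T$ |
| Arbitrary | $\sigma n^{3/2}\sqrt{NT}$ | $\frac{\sigma^2n^3N}{mc}\log T$ |

The gain in learning does not require a larger tracking coefficient than in (2). In our normalization, the rate $\rho$ of [1] is the spectral radius of a nonnegative matrix. One of its diagonal entries is $1-\alpha m$ and another is at least $\alpha NL$, where $\alpha$ is the step-size. Thus $\rho<1$ forces $1/(1-\rho)\ge N\kappa\ge\kappa\Delta/2$. The coefficient in (8) is therefore at most $4NL/(1-\rho)^2$, and it multiplies $S_T$ in place of $T(Nc_\nabla^2+c_x^2)$.

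### 3.5 Optimality of the Learning Term

For the lower bound, an algorithm may be centralized and randomized. It may use the past feedback of all users, and it may know $T$ and all the functions $V_i(\cdot;t)$ in advance.

**Theorem 3.4.** *There are absolute constants $K_1,K_2>0$ with the following property. Fix $n,N,T,m,D,\sigma$ and $c\ge0$. Let $s_0=\sqrt T$, and let $s_1\ge\dots\ge s_n\ge0$ satisfy $\sum_{j\ge1}s_j^2\le T$.*

*Consider an algorithm that ensures $\|x_{i,t}\|\le2D$ and $\mathbb EC_t\le c$ for $t\le T$ on all instances of Assumptions 2.1–2.2 with $L=3m$. Then some such instance satisfies*

$$
S_T\le nD^2,\qquad \mathrm{sv}_j(\Phi_T)\le s_j\quad(1\le j\le n),
$$

*and*

$$
\mathbb ER_T\ge K_1\nu\sum_{j=0}^n\psi(s_j)-K_2\,\nu n(1+n\eta). \tag{9}
$$

*In this instance all $V_i$ and $U_i$ are strongly convex quadratics, and the noise is Gaussian.*

*If the constraint on $C_t$ is dropped, the same conclusion holds with $\frac1N\sum_jR_{j,T}$ in place of $R_T$ and with $\psi(s)=s$.*

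The proof is in Appendix A.4. Every admissible trajectory has $\sqrt T\le\mathrm{sv}_0(\Phi_T)\le\sqrt{2T}$ and $\sum_{j\ge1}\mathrm{sv}_j(\Phi_T)^2\le T$, so the theorem covers every possible spectrum.

On the hard instances, the tracking term of (8) is bounded independently of $T$. Hence (8) and (9) agree up to an absolute factor and an additive term independent of $T$ and $c$. The choice $s_1=\dots=s_n=\sqrt{T/n}$ gives (3). Taking $s_1=\dots=s_p=\sqrt{T/p}$ and the rest zero shows that every entry of the table is sharp.

**Remark 3.5 (Regret of individual agents).** For $c=0$, Algorithm 1 has $R_{j,T}=R_T$ for every $j$. By the last part of Theorem 3.4, the column $c=0$ gives the optimal learning term for individual regret, however much disagreement is allowed. The logarithmic rate is available only for the average decision. □

**Remark 3.6 (Decision range).** The radius $2D$ matters only for the terms $j\ge1$ of (9). For any finite bound on the decisions, the proof with $n_1=0$ retains the term $\nu\psi(\sqrt T)$ with the same constants. The orders $\sqrt T$ and $\log T$ therefore remain optimal. □

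### 3.6 Computational and communication complexity

Each slot requires two symmetric eigendecompositions of order $n+1$, since (5) is solved entrywise in an eigenbasis of $A_k$. An agent thus uses $O(n^3)$ operations per round and $O(n^2)$ memory. Both are $O(n^4)$ for the RLS scheme of [1]. With tree averaging, each tree edge carries one vector of $\mathbb R^n$ per epoch.

## 4 Example

Let $V_i(x;t)=\frac12\|x-p_i(t)\|^2$ with $\sum_ip_i(t)=0$, and let $U_i(x)=\frac12\|x-x^\circ\|^2$ with $x^\circ\ne0$. Then $x_\star(t)=x^\circ/2$ and $S_T=0$. Algorithm 1 has expected regret $O(\log T)$ for $c>0$ and $O(\sqrt T)$ for $c=0$, however fast the individual targets $p_i(t)$ move.

Now take all $p_i(t)=0$, and start the algorithm of [1] from $x_{i,0}=0$. At the origin its regressor is the first coordinate vector. Its RLS matrix therefore stays diagonal, and only the constant coefficient of the model is updated. All estimated gradients remain zero and the agents never move, so $R_T=NT\|x^\circ\|^2/4$.

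In this case $c_x=c_\nabla=0$, so the learning term in (2) is linear. Failures of this kind are classical for greedy least squares policies [17].

## 5 Conclusions

We determined the minimax cost of learning quadratic user preferences over a network, as a function of the consensus level and of the spectrum of the optimal trajectory. One recursive algorithm attains it without persistent excitation. We do not claim that the dependence on $\kappa$, the tracking coefficient, or the additive constant $B$ is optimal.

## A Appendix

We use three standard matrix facts.

- If $F$ is concave and continuously differentiable on $(0,\infty)$, then $G\mapsto\operatorname{tr}F(G)$ is concave on positive definite matrices, with gradient $F'(G)$ [18].
- Mirsky's inequality states that $\sum_j(\mathrm{sv}_j(M)-\mathrm{sv}_j(M'))^2\le\|M-M'\|_F^2$ [19].
- If $M-M'$ has rank at most one, then $\mathrm{sv}_j(M)\le\mathrm{sv}_{j-1}(M')$ for $j\ge1$ [19].

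When $c=0$ we have $v_k=0$, and all terms containing $v_k$ are omitted.

### A.1 Intermediate Results

The next three lemmas are proved in Appendices A.6–A.8. The first two serve the upper bound.

**Lemma A.1.** *In slot $k$,*

$$
\frac1N\sum_i\zeta_{i,k}=e_a^\top\Theta\phi_k+\xi_k\quad(\text{if }c>0),\qquad \frac1N\sum_i\zeta'_{i,k}=e_a^\top\Theta u_k+\xi'_k .
$$

*Given the past and $(a,u_k)$, the errors $\xi_k$ and $\xi'_k$ have mean zero. Their variances are at most $2\sigma^2/c$ and $\sigma^2/(2ND^2)$, respectively.*

**Lemma A.2.** *Let*

$$
\beta_k=\frac{2n}{\eta}\,\phi_k^\top A_k^{-3}\phi_k,\qquad \chi_k=\frac1\gamma v_k^\top A_k^{-2}v_k+w_k^\top A_k^{-1}w_k .
$$

*On every sample path, $\sum_{k\le K}\beta_k\le\frac18$ and $\sum_{k\le K}\chi_k\le4\Psi(\hat\Phi_K)$.*

The third lemma supplies weights for the lower bound. Given the numbers $s_j$ of Theorem 3.4, let $r_j\ge0$ be the largest integer with $6(2^{r_j}-1)\le s_j^2$. Set

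$$
\alpha=256n\eta,\quad \alpha_j=\alpha+\min\{s_j,1/\gamma\},\quad h_{j,r}=\frac1{\alpha_j+\gamma2^r},\quad H_r=\frac4{1+\gamma\alpha+\gamma^22^r}.
$$

**Lemma A.3.** *For every $j$, the following hold, with $0\le r<r_j$ in (a) and (b):*

*(a) $\sum_{l=r}^{r_j-1}2^lh_{j,l}^2\le H_r\le4$;*

*(b) $(\gamma+8/\alpha_j)H_r\le68\,h_{j,r}$;*

*(c) $\sum_{l=0}^{r_j-1}2^lh_{j,l}\ge\psi(s_j)/48-(4+\alpha)/12$.*

### A.2 Proof of Theorem 3.2

The averaged direction is

$$
\frac1N\sum_ig_{i,r}=\frac1N\nabla f(b_r;t_r)+\tilde g_r,\qquad \tilde g_r=\frac1\ell\sum_{k\in\mathcal K_r}E_{k-1}\phi_k .
$$

The map $x\mapsto x-\nabla f(x;t_r)/(NL)$ is $(1-1/\kappa)$-Lipschitz and fixes $x_\star(t_r)$. The projection $\Pi$ is nonexpansive and also fixes this point. Hence $d_r=\|b_r-x_\star(t_r)\|$ satisfies $d_1\le D$ and

$$
d_{r+1}\le(1-1/\kappa)d_r+\|\tilde g_r\|/L+\|x_\star(t_{r+1})-x_\star(t_r)\| .
$$

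Let $\bar r$ be the epoch containing $T$. The Cauchy–Schwarz inequality gives

$$
\tau\sum_{r<\bar r}\|\tilde g_r\|^2\le12\,\mathcal E_K,\qquad \sum_{r<\bar r}\|x_\star(t_{r+1})-x_\star(t_r)\|^2\le\tau S_T .
$$

Unroll the recursion and apply Young's convolution inequality. Since the kernel $(1-1/\kappa)^r$ has sum $\kappa$,

$$
\Big(\tau\sum_{r\le\bar r}d_r^2\Big)^{1/2}\le\sqrt{\kappa\tau}\,D+\frac{\sqrt{12\,\mathcal E_K}}{m}+\kappa\tau\sqrt{S_T}.
$$

Again by Cauchy–Schwarz, the sum of $\|x_\star(t)-x_\star(t_r)\|^2$ over $t\le T$, with $r$ the epoch of $t$, is at most $\tau^2S_T$. The triangle inequality now yields

$$
\sqrt{Q_T}\le\sqrt{\kappa\tau}\,D+\frac{\sqrt{12\,\mathcal E_K}}m+2\kappa\tau\sqrt{S_T}.
$$

Squaring proves the claim. ∎

### A.3 Proof of Theorem 3.3

*Part (i).* During a split probe, $\bar x_t=b(t)$ and $C_t=(c/N)\sum_i\omega_i^2\le c$. In all other rounds $C_t=0$. Every decision is a sum of two vectors of norm at most $D$.

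*Part (ii).* Outside joint probes, $\bar x_t=b(t)$. A joint probe has four rounds, in each of which $\|\bar x_t-x_\star(t)\|\le3D$. With $K=\lceil T/6\rceil$, smoothness gives

$$
R_T\le\tfrac12NL\,Q_T+18NLD^2J_K . \tag{10}
$$

Let $\Phi'$ consist of the columns of $\Phi_T$ at the first rounds of the slots. Then $\mathrm{sv}_j(\Phi')\le\mathrm{sv}_j(\Phi_T)$ and $\|\hat\Phi_K-\Phi'\|_F^2\le Q_T/D^2$.

Put $\bar Q=\mathbb EQ_T$, which is at most $4D^2T$. Since $\psi$ is increasing and 1-Lipschitz, the inequalities of Mirsky, Cauchy–Schwarz and Jensen give

$$
\mathbb E\Psi(\hat\Phi_K)\le\Psi(\Phi_T)+\sqrt{2n\bar Q}/D . \tag{11}
$$

Write $\mathcal B=B/(NL)+\eta D^2\Psi(\Phi_T)+\kappa^2\Delta^2S_T$, and note that $n\eta^2D^2\le\mathcal B$. Theorem 3.2, Lemma 3.1 and (11) imply

$$
\bar Q\lesssim\mathcal B+\eta D\sqrt{n\bar Q}\le\mathcal B+\sqrt{\mathcal B\bar Q}.
$$

Hence $\bar Q\lesssim\mathcal B$. Lemma 3.1 and (11) also give $D^2\,\mathbb EJ_K\lesssim\mathcal B+\sqrt{\mathcal B\bar Q}\lesssim\mathcal B$. Substituting into (10) and using $NL\eta D^2=\kappa\nu$ proves (8).

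*Part (iii).* By (10) and Theorem 3.2, $R_T\le6NL\kappa^2\tau^2S_T+X_T$, where

$$
X_T=NL\big(\tfrac32\kappa\tau D^2+18\,m^{-2}\mathcal E_K+18D^2J_K\big)
$$

is nonnegative and nondecreasing in $T$. Since $\|\hat\Phi_K\|_F^2\le2T$, Lemma 3.1 and (4) give $\mathbb EX_T\lesssim B+\kappa\Gamma_T(c)$. Markov's inequality proves the first claim.

Finally, $\Gamma_T(c)\le\Gamma_T(0)$ implies $\sum_l2^{-l}\mathbb EX_{2^l}<\infty$. Thus $2^{-l}X_{2^l}\to0$ almost surely, and monotonicity gives $X_T/T\to0$. ∎

### A.4 Proof of Theorem 3.4

*Step 1: the targets.* Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Write $z$ for the last $n_2$ coordinates of $x$, and put $e_0=0$.

A *visit of level $r$* to an index $j\in\{0,\dots,n_1\}$ lasts $3\cdot2^r$ rounds. During it, a target $p_t$ moves from $0$ to $De_j/2$ in $2^r$ equal steps. It stays there for $2^r$ rounds, called the *plateau*, and then returns to $0$ in $2^r$ equal steps.

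For $r=0,1,\dots$ in turn, make one visit of level $r$ to each $j$ with $r<r_j$. These visits take $3\sum_j(2^{r_j}-1)\le\frac12\sum_js_j^2\le T$ rounds. Afterwards set $p_t=0$.

*Step 2: the instances.* Put $\varphi_0(x)=1$ and $\varphi_j(x)=[x]_j/D$. For $\theta_0,\dots,\theta_{n_1}\in\mathbb R^{n_2}$, give every agent the costs

$$
V_i(x;t)=\frac m2\|x-2p_t\|^2,\qquad U_i(x)=\frac m2\|x\|^2-2m\sum_{j=0}^{n_1}\varphi_j(x)\,\theta_j^\top z .
$$

The noises are independent $\mathcal N(0,\sigma^2)$.

Let $\rho_j^2=\eta D^2/\alpha_j$ and $\delta_j=\rho_j/\sqrt{n_2}$. Draw all entries of the vectors $\theta_j$ independently, those of $\theta_j$ with density $\delta_j^{-1}\cos^2(\pi\vartheta/(2\delta_j))$ on $[-\delta_j,\delta_j]$. This density has Fisher information $\pi^2/\delta_j^2$. We have

$$
\|\theta_j\|\le\rho_j,\qquad \rho_0\le\rho_j,\qquad \sum_{j=0}^{n_1}\rho_j^2\le D^2/256 .
$$

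With $\theta'=[\theta_1,\dots,\theta_{n_1}]$, define

$$
M=\frac1D\begin{bmatrix}0&\theta'^\top\\ \theta'&0\end{bmatrix}.
$$

Then $\|M\|\le\frac1{16}$ and $\|(I-M)^{-1}-I\|\le\frac1{15}$. The Hessian of $f/N$ is $2m(I-M)$, whose spectrum lies in $[m,3m]$. Also $P_i=m(I-2M)\succ0$. The minimizer is

$$
x_\star(t)=(I-M)^{-1}\big(p_t+\operatorname{col}(0,\theta_0)\big). \tag{12}
$$

During a visit to $j$ we have $\|Mp_t\|\le\rho_j/2$. Therefore

$$
\|x_\star(t)-p_t\|\le\tfrac{16}{15}\big(\tfrac12\rho_j+\rho_0\big)\le\tfrac85\rho_j\le\tfrac D{10}. \tag{13}
$$

The same holds with $j=0$ after the visits. In particular, $\|x_\star(t)\|\le0.6D$.

The squared increments of $p_t$ sum to at most $D^22^{-r}/2$ over a visit of level $r$, and they vanish for $j=0$. By (12), $S_T\le(16/15)^2n_1D^2\le nD^2$.

The rows of $[p_1,\dots,p_T]/D$ have disjoint supports, and row $j$ has norm at most $s_j/2$. By (12), $\Phi_T$ differs by a rank-one matrix from $(I-M)^{-1}[p_1,\dots,p_T]/D$ with a zero row placed on top. Hence $\mathrm{sv}_j(\Phi_T)\le s_j$ for $j\ge1$.

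Every instance of the family thus has the required properties. It suffices to bound the regret averaged over the prior, and from now on $\mathbb E$ includes this average.

*Step 3: error and information.* Define

$$
\varepsilon_t=\frac{\mathbb E\|\bar x_t-x_\star(t)\|^2}{\eta D^2},\qquad I_{j,t}=\frac{4m^2\eta D^2}{\sigma^2n_2^2}\sum_i\mathbb E\big[\varphi_j(x_{i,t})^2\|z_{i,t}\|^2\big].
$$

Strong convexity gives

$$
\mathbb ER_T\ge\frac\nu2\sum_{t\le T}\varepsilon_t . \tag{14}
$$

Fix a plateau round $t$ of index $j$ and a coordinate $a\le n_2$. Let $\partial$ denote differentiation with respect to $[\theta_j]_a$. We claim that $\partial[z_\star(t)]_a\ge\frac13$.

For $j=0$, (12) shows that this derivative is at least $\frac{14}{15}$. For $j\ge1$, we have $\partial x_\star=(I-M)^{-1}(\partial M)x_\star$. By (13), the vector $(\partial M)x_\star$ has norm at most $0.6$, and its entry $n_1+a$ equals $[x_\star]_j/D\ge0.4$. The derivative is therefore at least $0.4-0.6/15>\frac13$.

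Condition on the algorithm's internal randomness, so that decisions are functions of earlier feedback. Let $\Lambda$ be the logarithmic $\partial$-derivative of the joint density of the parameters and the feedback before round $t$. It equals the score of the prior minus

$$
\frac{2m}{\sigma^2}\sum_{t'<t}\sum_i\epsilon_{i,t'}\,\varphi_j(x_{i,t'})[z_{i,t'}]_a .
$$

These summands and the prior score are mutually orthogonal. Averaging also over the internal randomness,

$$
\mathbb E\Lambda^2=\frac{\pi^2n_2}{\rho_j^2}+\frac{4m^2}{\sigma^2}\sum_{t'<t}\sum_i\mathbb E\big[\varphi_j(x_{i,t'})^2[z_{i,t'}]_a^2\big].
$$

The decisions are bounded, and the prior density vanishes at its endpoints. Integration by parts thus gives

$$
\mathbb E\big[[\bar z_t-z_\star(t)]_a\,\Lambda\big]=\mathbb E\,\partial[z_\star(t)]_a\ge\tfrac13 .
$$

By Cauchy–Schwarz, $\mathbb E[\bar z_t-z_\star(t)]_a^2\ge1/(9\,\mathbb E\Lambda^2)$, which is the van Trees inequality. Summing over $a$ and comparing harmonic and arithmetic means, we obtain

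$$
9\varepsilon_t\ge\Big(\pi^2\alpha_j+\sum_{t'<t}I_{j,t'}\Big)^{-1}. \tag{15}
$$

*Step 4: the cost of information.* Let $t$ be any round of a visit, and let $j(t)$ be the index visited. The last $n_2$ coordinates of $p_t$ vanish, so (13) gives $\|z_\star(t)\|\le2\rho_{j(t)}$. Since $c=\gamma N\eta D^2$,

$$
\sum_i\mathbb E\|z_{i,t}\|^2\le\mathbb EC_t+N\,\mathbb E\|\bar z_t\|^2\le N\eta D^2\big(\gamma+2\varepsilon_t+8/\alpha_{j(t)}\big). \tag{16}
$$

The bound on the decisions gives $\sum_j\varphi_j(x_{i,t})^2\le5$. Also $m^2N\eta^2D^4/\sigma^2=n^2\le4n_2^2$. Consequently,

$$
\sum_{j=0}^{n_1}I_{j,t}\le80\big(\gamma+2\varepsilon_t+8/\alpha_{j(t)}\big). \tag{17}
$$

*Step 5: summation.* Let $\beta=1/20000$ and $\Omega=\sum_{j\le n_1}\sum_{r<r_j}2^rh_{j,r}$. On a plateau of index $j$ and level $r$, bound the right side of (15) using

$$
1/X\ge2\beta h_{j,r}-\beta^2h_{j,r}^2X\qquad(X>0).
$$

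Now sum over all plateau rounds. The linear terms give $2\beta\Omega$. Since $\alpha_jh_{j,r}\le1$, the prior terms subtract at most $\beta^2\pi^2\Omega$.

If round $t'$ belongs to a visit of level $r$, all later plateaus have level at least $r$. By Lemma A.3(a), each $I_{j,t'}$ is therefore subtracted with coefficient at most $\beta^2H_r$. Apply (17) and Lemma A.3(b), recalling that a visit has $3\cdot2^r$ rounds. This gives

$$
9\sum_t\varepsilon_t\ge2\beta\Omega-\beta^2\Big[(\pi^2+80\cdot3\cdot68)\,\Omega+640\sum_t\varepsilon_t\Big].
$$

Hence $\sum_t\varepsilon_t\ge\beta\Omega/10$.

The $s_j$ are nonincreasing, and $(n+1)/2\le n_1+1\le n$. Lemma A.3(c) thus yields

$$
\Omega\ge\frac1{96}\sum_{j=0}^n\psi(s_j)-\frac{n(4+256n\eta)}{12}.
$$

Together with (14), this proves (9).

*Step 6: individual regret.* Use the construction with $\gamma=0$, and redefine

$$
\varepsilon_t=\frac1{N\eta D^2}\sum_i\mathbb E\|x_{i,t}-x_\star(t)\|^2 .
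$$

Then (14) holds for $\frac1N\sum_jR_{j,T}$. Inequality (15) remains true because the new $\varepsilon_t$ dominates the old one. The final bound in (16) holds with $\gamma=0$, because $\|z_{i,t}\|^2\le2\|x_{i,t}-x_\star(t)\|^2+2\|z_\star(t)\|^2$. The rest of the proof is unchanged. ∎

### A.5 Proof of Lemma 3.1

We use the potential $W_k=\|E_kA_k\|_F^2$, for which $W_0=\lambda^2\|\Theta\|_F^2$. Let $\mathbb E_k$ denote expectation given the history before slot $k$. Write $E=E_{k-1}$, and drop the index $k$ from the other quantities of the slot.

Average (6) over the agents and multiply on the right by $A$. By Lemma A.1, $E_kA=EA-Z-Z'$, where

$$
Z=ne_a(e_a^\top E\phi-\xi)\,v^\top A^{-1},\qquad Z'=\frac n\eta\,e_a(e_a^\top Eu-\xi')\,u^\top .
$$

The update of $G_k$ gives

$$
\|EA\|_F^2=W_{k-1}+\|E\phi\|^2 . \tag{18}
$$

*First moments.* Since $\mathbb E_k[ne_ae_a^\top]=I$ and $\mathbb E_k[uu^\top]=\eta Y$, we have $\mathbb E_kZ=E\phi v^\top A^{-1}$ and $\mathbb E_kZ'=EY$. By (5),

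$$
\langle EA,EY\rangle=\tfrac12\operatorname{tr}\big(E(AY+YA)E^\top\big)=\|Ew\|^2 .
$$

Using $v=\phi-w$, we obtain

$$
\mathbb E_k\langle EA,Z+Z'\rangle=\|E\phi\|^2-\langle E\phi,Ew\rangle+\|Ew\|^2\ge\tfrac34\|E\phi\|^2 . \tag{19}
$$

*Second moments.* The definitions of the parameters give $\lambda^2\ge512n^2\ge16n$ and

$$
\frac{n^2\sigma^2}{c}=\frac{m^2\eta D^2}{\gamma},\qquad \frac{n^2\sigma^2}{\eta ND^2}=m^2\eta D^2 .
$$

Since $v^\top A^{-2}v\le2/\lambda^2$, Lemma A.1 implies

$$
2\,\mathbb E_k\|Z\|_F^2\le\Big(2n\|E\phi\|^2+\frac{4n^2\sigma^2}{c}\Big)v^\top A^{-2}v\le\tfrac14\|E\phi\|^2+\frac{4m^2\eta D^2}{\gamma}\,v^\top A^{-2}v . \tag{20}
$$

By (7), and because $w$ is a spectral projection of $\phi$,

$$
\operatorname{tr}(EYE^\top)\le\|EA\|_F^2\operatorname{tr}(A^{-1}YA^{-1})\le\|EA\|_F^2\;\phi^\top A^{-3}\phi .
$$

Hence

$$
2\,\mathbb E_k\|Z'\|_F^2\le\frac{2n}\eta\operatorname{tr}(EYE^\top)+\frac{n^2\sigma^2}{\eta ND^2}\operatorname{tr}Y\le\beta_k\|EA\|_F^2+m^2\eta D^2\,w^\top A^{-1}w . \tag{21}
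$$

*Telescoping.* Expand $W_k$ and use $\|Z+Z'\|_F^2\le2\|Z\|_F^2+2\|Z'\|_F^2$. By (18)–(21) and $\beta_k\le\frac18$,

$$
\mathbb E_kW_k\le(1+\beta_k)W_{k-1}-\tfrac18\|E_{k-1}\phi_k\|^2+4m^2\eta D^2\chi_k .
$$

In particular, each $W_k$ is integrable. The product $\prod_{l\le k}(1+\beta_l)$ is known before slot $k$, and by Lemma A.2 it lies in $[1,\frac54]$. Divide by this product, take expectations and sum over $k$ to get

$$
\tfrac1{10}\,\mathbb E\,\mathcal E_K\le W_0+4m^2\eta D^2\,\mathbb E\sum_{k\le K}\chi_k .
$$

Lemma A.2 now gives the first claim. The conditional probability of a joint probe in slot $k$ is $\eta\operatorname{tr}Y_k\le\eta\chi_k$, so the same lemma gives the second. ∎

### A.6 Proof of Lemma A.1

Central differences are exact for quadratics. Thus $\mathsf d_i(x,h)$ equals $e_a^\top\Theta_i\phi(x)$ plus a centered error of variance at most $\sigma^2/(2h^2)$. By Assumption 2.2, the errors of distinct measurements and of distinct agents are uncorrelated.

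In a split probe, $h^2\ge c/(4N)$. Each agent's error then has variance at most $2N\sigma^2/c$, and the average has variance at most $2\sigma^2/c$.

For a joint probe,

$$
\tfrac{u^0+1}2\,\phi(Du')+\tfrac{u^0-1}2\,\phi(-Du')=u_k .
$$

The squares of the two coefficients sum to $(1+(u^0)^2)/2\le1$. Each agent's error therefore has variance at most $\sigma^2/(2D^2)$, and averaging divides this by $N$. The case $u_k=0$ is trivial. ∎

### A.7 Proof of Lemma A.2

For concave $F$, trace concavity gives

$$
\phi_k^\top F'(G_k)\phi_k\le\operatorname{tr}F(G_k)-\operatorname{tr}F(G_{k-1}). \tag{22}
$$

Taking $F(x)=-2x^{-1/2}$ and summing yields $\sum_k\phi_k^\top A_k^{-3}\phi_k\le2(n+1)/\lambda$. Hence $\sum_k\beta_k\le8n^2/(\eta\lambda)\le\frac18$.

Next take $F(x)=\psi(\sqrt x)$, which is concave with $F(0)=0$. For $s>0$,

$$
\min\Big\{\frac1s,\frac1{\gamma s^2}\Big\}\le\frac2{s(1+\gamma s)}=4F'(s^2).
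$$

Expanding $\phi_k$ in an eigenbasis of $A_k$ shows that $\chi_k\le4\phi_k^\top F'(G_k)\phi_k$. By (22) and the subadditivity of $F$,

$$
\sum_{k\le K}\chi_k\le4\sum_{j=0}^n\Big(F\big(\lambda^2+\mathrm{sv}_j(\hat\Phi_K)^2\big)-F(\lambda^2)\Big)\le4\Psi(\hat\Phi_K).
$$

∎

### A.8 Proof of Lemma A.3

Note that $2^r\le s_j^2$ whenever $r<r_j$.

*(a)* If $\gamma s_j\ge1$, then $\alpha_j=\alpha+1/\gamma$, and

$$
\sum_{l\ge r}2^lh_{j,l}^2\le4\int_{2^r}^\infty\frac{dx}{(\alpha_j+\gamma x)^2}=H_r .
$$

If $\gamma s_j<1$, then $\alpha_j=\alpha+s_j$. The sum in (a) is then at most $s_j^2/\alpha_j^2\le s_j/\alpha_j\le1/(1+\gamma\alpha)$. This is at most $H_r$, because $\gamma^22^r<1$.

*(b)* We have $\gamma/h_{j,r}\le1+\gamma\alpha+\gamma^22^r$, so $\gamma H_r\le4h_{j,r}$. The ratio $\gamma2^r/\alpha_j$ is at most $\gamma^22^r$ in the first case above, and at most $1$ in the second. Thus $1/(\alpha_jh_{j,r})\le2+\gamma^22^r$, which gives $H_r/\alpha_j\le8h_{j,r}$. These two bounds prove (b).

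*(c)* Let $y_0=4+\alpha+\frac12\min\{s_j,1/\gamma\}$. For $y\ge y_0$ we have $y^2/12\ge1$ and $\alpha_j\le2y$. The maximality of $r_j$ gives $2^{r_j}>s_j^2/12$. If $y_0\le s_j$, the substitution $x=y^2/12$ yields

$$
\sum_{l<r_j}2^lh_{j,l}\ge\int_1^{2^{r_j}}\frac{dx}{\alpha_j+\gamma x}\ge\int_{y_0}^{s_j}\frac{dy}{12(1+\gamma y)}=\frac{\psi(s_j)-\psi(y_0)}{12}.
$$

If $y_0>s_j$, the last expression is negative, so it is still a lower bound.

By concavity, $\psi(s_j)\ge(\log2)\min\{s_j,1/\gamma\}$. Therefore $\psi(y_0)\le y_0\le4+\alpha+\frac34\psi(s_j)$, and (c) follows. ∎
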